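# Sharp Tracking Error and Full-Front Coverage for Population-Free Pareto Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pareto-tracking mechanism of Zhao et al. (2025) moves one policy along a Pareto front by alternating Pareto-reverse and Pareto-ascent updates. Its existing guarantee is local, restricts the duty cycle and the period, and gives convergence only to a neighborhood of the Pareto-stationary set. We remove these limitations under a multi-objective Polyak–Łojasiewicz (PL) condition that allows nonconvex fronts. The mechanism converges exponentially to an exact weakly Pareto-optimal policy, and we determine its worst-case error along the track up to absolute constants. With a greedy choice of the sacrificed objective and a rank condition, one track covers the whole front of $m$ objectives to accuracy $\varepsilon$ in $O(\varepsilon^{-(m-1)})$ updates, which is optimal in $\varepsilon$. We verify the PL condition for entropy-regularized multi-objective Markov decision processes with softmax policies.

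## 1 Introduction

Multi-objective reinforcement learning (MORL) seeks a set of policies representing the trade-offs among conflicting returns. The Multi-policy Pareto Front Tracking (MPFT) framework of Zhao et al. (2025) builds this set from the iterates of a few tracks. Each track alternates between improving all objectives but one and improving all of them.

The main theorem of Zhao et al. asserts exponential convergence to an $O(\mu+\tau)$ neighborhood of the Pareto-stationary set, where $\mu$ is a regularization parameter and $\tau$ is the switching period. It requires directional curvature $h$, a nearly stationary start, a small period, and a duty cycle $\lambda<h/(1+h)$. The authors support coverage of the front by experiments, and they leave global guarantees and weaker assumptions as future work.

Since MPFT returns intermediate iterates, the error along the whole track matters as much as the limit. Our contributions are as follows.

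- **Exact global convergence.** Under a PL condition, convergence is exponential and has no error floor, for every initialization, duty cycle and period (Theorem 4.6).
- **Sharp tracking error.** Let $G$ bound the gradients, let $h$ be the PL constant and $\kappa$ the condition number, and put $\delta=\lambda/(1-\lambda)+h\lambda\tau$. For $\kappa$ above an absolute constant, the worst-case Pareto gap along a track started on the front has exact order
$$\frac{G^2}{h}\min\{\kappa^2\delta^2,\ \delta,\ 1\}.$$
We also prove a corrected tracking bound under the original curvature assumption. The radius $O(\mu+\tau)$ cannot hold with a uniform constant (Appendix B).
- **Coverage.** For two objectives, one unmodified track covers the front. For any $m$, greedy switching among the same directions reaches any prescribed Pareto point exponentially fast. Given a rank condition, the PL condition is necessary and sufficient for this rule to contract uniformly. A sweep then covers the front at the optimal rate (Theorem 5.3).
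- **MORL.** The assumptions hold for entropy-regularized tabular problems, from any initial softmax policy (Proposition 6.1).

## 2 Related Works

**Convergence to one solution.** The common descent direction is due to Fliege and Svaiter (2000) and Désidéri (2012). We use the gap function and the multi-objective PL inequality of Tanabe et al. (2023). Their linear rate is the case $\lambda=0$, and part (iii) of our theorem applies their argument to a subfamily of objectives. Part (i) also follows from the alignment criterion of Hu et al. (2026). These results do not determine the error along a track that keeps sacrificing an objective.

For one objective, PL conditions make gradient descent stable under perturbations (Sontag, 2021; Cui et al., 2025). We adopt this viewpoint. Applying it to nonconvex fronts requires a new regularity estimate for the Pareto gap (Lemma 4.4).

**Approximation of the front.** Bergou et al. (2020) trace strongly convex problems by Newton steps. Jiang et al. (2026a,b) distribute solutions over the front by steering linear scalarization weights. Minimizers of such scalarizations miss the nonconvex parts of a front. Kubo et al. (2026) study coverage by preference-conditioned policies.

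Front-descent methods use descent directions for subsets of objectives (Cocchi et al., 2020; Lapucci et al., 2024). They maintain a population, and their complexity bounds concern its stationarity. Mahapatra and Rajan (2021) and Ye and Liu (2021) navigate the Pareto set using other direction-finding subproblems. To our knowledge, neither matching bounds on the tracking error nor a coverage theorem was known for the reverse/ascent mechanism.

## 3 Preliminaries

### 3.1 Notations and Basic Assumptions

We minimize $J_1,\dots,J_m$ with $m\ge2$, so returns are negated. Write $[m]=\{1,\dots,m\}$, let $\Delta_m$ be the simplex, and put $J_\alpha=\sum_j\alpha_jJ_j$. The following is assumed throughout.

**(A0)** The compact convex set $\Theta$ lies in an open convex set $\Omega\subseteq\mathbb R^d$. On $\Omega$, each $J_j$ is bounded below and has an $L$-Lipschitz gradient. For $\theta\in\Theta$, we have $\|\nabla J_j(\theta)\|\le G$ and $\theta-\nabla J_j(\theta)/L\in\Theta$.

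By convexity, every step of size at most $1/L$ along some $-\nabla J_\alpha$ stays in $\Theta$. Pareto optimality refers to competitors in $\Omega$, which may be all of $\mathbb R^d$.

### 3.2 Pareto-Ascent and Pareto-Reverse Directions

For nonempty $A\subseteq[m]$, let $g_A(\theta)$ be the minimum-norm point of $\operatorname{conv}\{\nabla J_j(\theta):j\in A\}$. Every $w$ in this hull satisfies
$$\langle g_A,w\rangle\ge\|g_A\|^2,\qquad \|w\|^2\ge\|g_A\|^2+\|w-g_A\|^2.\tag{1}$$
Put $v=g_{[m]}$ and $u_i=g_{[m]\setminus\{i\}}$. The Pareto-ascent direction is $-v$, and the Pareto-reverse direction of objective $i$ is $-u_i$. As in the MPFT algorithm itself, the weights are not regularized.

The function $V=\frac12\|v\|^2$ is continuous and vanishes exactly on the Pareto-stationary set. Note that $\|u_i\|\ge\|v\|$.

### 3.3 Pareto Gap and Curvature

Define
$$\Phi_A(\theta)=\sup_{\theta'\in\Omega}\min_{j\in A}\big(J_j(\theta)-J_j(\theta')\big),\qquad \Phi=\Phi_{[m]}.$$
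The *Pareto gap* $\Phi$ vanishes exactly at weakly Pareto-optimal points. We have $0\le\Phi\le\Phi_A$, and these functions are $G$-Lipschitz on $\Theta$.

We consider two separate assumptions. In both we take $0<h\le L$ and write $\kappa=L/h$.

**(A1)** The objectives are $C^2$. For some $r>0$, at each point of $\Theta_s=\{\theta\in\Theta:\|v(\theta)\|\le r\}$ there is $\alpha\in\Delta_m$ with $v=\nabla J_\alpha$ and $v^\top\nabla^2J_\alpha\,v\ge h\|v\|^2$.

**(A2)** $\|g_A(\theta)\|^2\ge2h\,\Phi_A(\theta)$ for all $\theta\in\Theta$ and all nonempty $A\subseteq[m]$.

The curvature assumption of Zhao et al. implies (A1), by taking a limit point of their regularized weights as $\mu\to0$.

Assumption (A2) is the PL inequality of Tanabe et al. for each subfamily of objectives. If $\alpha$ is supported on $A$, then $\Phi_A\le J_\alpha-\inf_\Omega J_\alpha$. Hence (A2) holds whenever
$$\|\nabla J_\alpha\|^2\ge2h\big(J_\alpha-\inf\nolimits_\Omega J_\alpha\big)\quad\text{on }\Theta,\text{ for all }\alpha\in\Delta_m.\tag{2}$$
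This includes strongly convex objectives. Appendix A gives an example of (A2) with a nonconvex front, for which (2) fails.

### 3.4 System Model

Fix the sacrificed objective $i$ and let $I=[m]\setminus\{i\}$. The mechanism is
$$\theta_{t+1}=\theta_t-a_t\,v(\theta_t)-b_t\,u_i(\theta_t),\qquad a_t+b_t=\eta.\tag{3}$$
We treat both systems of Zhao et al.

- **Switching system.** Each period has $n_r\ge0$ steps with $(a_t,b_t)=(0,\eta)$, followed by $n_a\ge1$ steps with $(a_t,b_t)=(\eta,0)$. Here $\lambda=n_r/(n_r+n_a)$ and $\tau=\eta(n_r+n_a)$.
- **Averaged system.** Every step has $(a_t,b_t)=((1-\lambda)\eta,\lambda\eta)$ and counts as one period, so $\tau=\eta$.

Put
$$A_t=\sum_{k<t}a_k,\qquad B_t=\sum_{k<t}b_k\ge\lambda\eta t,\qquad \delta=\frac{\lambda}{1-\lambda}+h\lambda\tau.$$

## 4 Convergence of the Pareto-Tracking Mechanism

We first estimate a single update. We then show that $\sqrt\Phi$ is Lipschitz, so that reverse updates act as additive perturbations of a contraction. Summing these perturbations gives the main theorem.

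### 4.1 One-Step Estimates

Let $\theta\in\Theta$ and $\theta^+=\theta-av-bu_i$, where $a,b\ge0$ and $a+b\le1/L$.

**Lemma 4.1 (Descent).** *For $j\ne i$, and also for $j=i$ when $b=0$,*
$$J_j(\theta^+)\le J_j(\theta)-\tfrac12\big(a\|v\|^2+b\|u_i\|^2\big).$$
*In particular, $V\le L\Phi$.*

*Proof.* Let $Q=a\|v\|^2+b\|u_i\|^2$. By (1), $\langle\nabla J_j,\theta^+-\theta\rangle\le-Q$. By convexity, $\|\theta^+-\theta\|^2\le(a+b)Q$. Smoothness now gives the inequality. For the last claim, take $a=1/L$ and $b=0$. ∎

Under (A1), uniform continuity lets us fix $0<\eta_{\max}\le h/(2L^2)$ such that each Hessian varies by at most $h/4$ in operator norm over distances at most $\eta_{\max}G$ in $\Theta$.

**Lemma 4.2 (Contraction under curvature).** *If (A1) holds, $\theta\in\Theta_s$ and $a+b\le\eta_{\max}$, then*
$$\|v(\theta^+)\|\le e^{-ha/2}\|v(\theta)\|+LGb.$$

*Proof.* Take $\alpha$ from (A1), and let $\bar H$ be the average of $\nabla^2J_\alpha$ over $[\theta,\theta^+]$. Then
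$$\|v(\theta^+)\|\le\|\nabla J_\alpha(\theta^+)\|\le\|v-a\bar Hv\|+LGb.$$
Moreover, $\|v-a\bar Hv\|^2\le(1-\frac32ah+a^2L^2)\|v\|^2\le(1-ah)\|v\|^2$. ∎

### 4.2 Regularity of the Pareto Gap

For a target $y\in\mathbb R^m$, we use the scalarization of Pascoletti and Serafini (1984):
$$\psi_y(\theta)=\max_j\big(J_j(\theta)-y_j\big),\qquad E_y=\psi_y-\inf\nolimits_\Omega\psi_y.$$
Comparing $\theta$ and $\theta'$ at an index attaining $\psi_y(\theta')$ shows that $\Phi(\theta)\le E_y(\theta)$. Equality holds for $y=J(\theta)$.

The next proof is the standard slope argument for error bounds (Ekeland, 1974; Azé and Corvellec, 2004).

**Lemma 4.3 (Error bound).** *Assume (A2). For $\theta\in\Theta$ and $0\le\ell\le E_y(\theta)$, there is $\theta'\in\Theta$ with*
$$E_y(\theta')\le\ell,\qquad\|\theta'-\theta\|\le\sqrt{2/h}\,\Big(\sqrt{E_y(\theta)}-\sqrt\ell\Big).$$

*Proof.* Fix $0<c<\sqrt{h/2}$, and let $\theta'$ minimize $\sqrt{\max\{E_y(\cdot),\ell\}}+c\|\cdot-\theta\|$ over $\Theta$.

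Suppose that $E_y(\theta')>\ell$, and let $A$ be the set of indices attaining $\psi_y(\theta')$. For $j\in A$ and $\theta''\in\Omega$,
$$J_j(\theta')-J_j(\theta'')\ge\psi_y(\theta')-\psi_y(\theta'').$$
Thus $\Phi_A(\theta')\ge E_y(\theta')$, and (A2) gives $\|g_A(\theta')\|\ge\sqrt{2hE_y(\theta')}$.

The unit direction $-g_A/\|g_A\|$ is feasible by (A0). By (1), the derivative of $\psi_y$ along it is at most $-\|g_A\|$. The derivative of $\sqrt{E_y}$ is therefore at most $-\sqrt{h/2}<-c$, which contradicts minimality.

Hence $E_y(\theta')\le\ell$. Comparison with $\theta$ gives $\sqrt\ell+c\|\theta'-\theta\|\le\sqrt{E_y(\theta)}$. Let $c\uparrow\sqrt{h/2}$ and use compactness. ∎

**Lemma 4.4 (Lipschitz continuity of $\sqrt\Phi$).** *Under (A2), $\sqrt\Phi$ is $L\sqrt{2/h}$-Lipschitz on $\Theta$.*

*Proof.* We transfer an improving displacement from one point to a nearby point. By subdividing segments, it suffices to compare $\theta,\theta+w\in\Theta$ with $w$ so small that $\Theta+w\subset\Omega$. We may assume $\Phi(\theta)>\Phi(\theta+w)$.

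Lemma 4.3 with $y=J(\theta)$ and $\ell=0$ gives $\theta+p\in\Theta$ with
$$\|p\|\le\sqrt{2\Phi(\theta)/h},\qquad J_j(\theta)-J_j(\theta+p)\ge\Phi(\theta)\quad\text{for all }j.$$
Integrating $\nabla J_j$ along the parallel segments $[\theta,\theta+p]$ and $[\theta+w,\theta+w+p]$ gives
$$J_j(\theta+w)-J_j(\theta+w+p)\ge\Phi(\theta)-L\|w\|\|p\|\quad\text{for all }j.$$
Therefore $\Phi(\theta)-\Phi(\theta+w)\le L\|w\|\sqrt{2\Phi(\theta)/h}$. Divide by $\sqrt{\Phi(\theta)}+\sqrt{\Phi(\theta+w)}$. ∎

### 4.3 From One Step to the Whole Track

**Lemma 4.5 (Accumulated perturbation).** *In either system, suppose that $X_{t+1}\le e^{-ca_t}X_t+Kb_t$ for $t<T$, where $c\ge h/2$ and $K\ge0$. Then*
$$X_T\le e^{-cA_T}X_0+2K\delta/h.$$

*Proof.* Unroll the recursion. The last, possibly incomplete, period contributes at most $K\lambda\tau$. The $k$-th preceding period contributes at most $K\lambda\tau e^{-kx}$, where $x=h(1-\lambda)\tau/2$. Finally,
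$$\frac{\lambda\tau}{1-e^{-x}}\le\lambda\tau\Big(1+\frac1x\Big)\le\frac{2\delta}{h}.\qquad∎$$

### 4.4 Main Theorem

**Theorem 4.6 (Convergence and sharp tracking error).** *Suppose that:*

- *(A0) holds and $\theta_0\in\Theta$ is arbitrary;*
- *the iterates follow the switching or the averaged system, with any $\lambda\in[0,1)$ and any period;*
- *$0<\eta\le1/L$.*

*Then the following hold.*

**(i) No curvature assumption.** *We have $\eta\sum_{t\ge0}V(\theta_t)\le\Phi_I(\theta_0)$. The distance from $\theta_t$ to the Pareto-stationary set tends to zero.*

**(ii) Tracking under (A1).** *If (A1) holds and $\eta\le\eta_{\max}$, then*
$$\|v(\theta_t)\|\le e^{-hA_t/2}\|v(\theta_0)\|+2\kappa G\delta$$
*whenever $\theta_0,\dots,\theta_{t-1}\in\Theta_s$. All iterates lie in $\Theta_s$ if $\|v(\theta_0)\|+2\kappa G\delta\le r$.*

**(iii) Exact exponential convergence.** *Under (A2),*
$$V(\theta_t)/L\le\Phi(\theta_t)\le e^{-h\lambda\eta t}\,\Phi_I(\theta_0).$$
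*If $\lambda>0$, the iterates converge exponentially to a weakly Pareto-optimal point.*

**(iv) Tracking under (A2).** *Under (A2), for every $t$,*
$$\Phi(\theta_t)\le2e^{-hA_t}\Phi(\theta_0)+16\,\mathcal E,\qquad \mathcal E:=\frac{G^2}{h}\min\{\kappa^2\delta^2,\delta,1\}.$$

**(v) Sharpness.** *There are absolute constants $c_0,\kappa_0>0$ with the following property. For all $m\ge2$, all $G,L,h$ with $\kappa\ge\kappa_0$, and every schedule as above, some problem satisfying (A0) and (A2) has a track with*
$$\Phi(\theta_0)=0,\qquad\sup_t\Phi(\theta_t)\ge c_0\,\mathcal E.$$

*Proof.* (i) By Lemma 4.1, step $t$ decreases every $J_j$ with $j\in I$ by at least $\eta V(\theta_t)$. Summing gives the bound. The second claim follows from compactness and the continuity of $V$.

(ii) Combine Lemmas 4.2 and 4.5 with $K=LG$. The last claim follows by induction on $t$.

(iii) Let $Q_t=a_t\|v(\theta_t)\|^2+b_t\|u_i(\theta_t)\|^2$. Lemma 4.1 and (A2) give
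$$0\le\Phi_I(\theta_{t+1})\le\Phi_I(\theta_t)-Q_t/2\le(1-hb_t)\Phi_I(\theta_t).$$
The stated bound follows from $\Phi\le\Phi_I$ and $B_t\ge\lambda\eta t$. Also, $\|\theta_{t+1}-\theta_t\|^2\le\eta Q_t\le2\eta\Phi_I(\theta_t)$. For $\lambda>0$ the step lengths thus decay geometrically, and $\Phi$ vanishes at the limit.

(iv) The point $\theta_t-a_tv(\theta_t)$ lies in $\Theta$. By Lemma 4.1 and (A2), its gap is at most $e^{-ha_t}\Phi(\theta_t)$. It is within distance $Gb_t$ of $\theta_{t+1}$. Lemma 4.4 and the $G$-Lipschitz continuity of $\Phi$ therefore give
$$\sqrt{\Phi(\theta_{t+1})}\le e^{-ha_t/2}\sqrt{\Phi(\theta_t)}+LG\sqrt{2/h}\,b_t,$$
$$\Phi(\theta_{t+1})\le e^{-ha_t}\Phi(\theta_t)+G^2b_t.$$
Applying Lemma 4.5 to the first recursion and squaring yields
$$\Phi(\theta_t)\le2e^{-hA_t}\Phi(\theta_0)+16\kappa^2\delta^2G^2/h.$$
The second recursion yields $\Phi(\theta_t)\le e^{-hA_t}\Phi(\theta_0)+2\delta G^2/h$. Finally, (A2) gives $\Phi\le G^2/(2h)$. Take the best of the three bounds.

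(v) See Appendix A. ∎

**Remark 4.7.** Parts (i) and (ii) use the invariance in (A0) only to keep the iterates in $\Theta$, which Zhao et al. also need. Convergence requires no restriction such as $\lambda<1/2$. A small duty cycle instead improves the intermediate policies. To guarantee a gap of $\varepsilon G^2/h$ along the track for small $\varepsilon$, the largest admissible $\delta$ has order $\max\{\sqrt\varepsilon/\kappa,\varepsilon\}$.

## 5 Coverage of the Pareto Front

A set $\mathcal F\subseteq\Theta$ is an *$\varepsilon$-cover* if, for every $\theta^*\in\Omega$, some $\theta\in\mathcal F$ satisfies $J_j(\theta)\le J_j(\theta^*)+\varepsilon$ for all $j$.

### 5.1 Two Objectives

**Proposition 5.1.** *In Theorem 4.6, assume (A2), $m=2$, $i=1$ and $\lambda>0$. If $\theta_0$ minimizes $J_1$, then the iterates form a $(16\mathcal E+\eta G^2)$-cover.*

*Proof.* Fix $\theta^*$. The proof of (iii) shows that $J_2(\theta_t)\to\inf J_2$. Let $t$ be the first time with $J_2(\theta_t)\le J_2(\theta^*)+16\mathcal E$. If $t=0$, we are done.

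Otherwise, (iv) gives $\Phi(\theta_{t-1})\le16\mathcal E<J_2(\theta_{t-1})-J_2(\theta^*)$. This forces $J_1(\theta_{t-1})\le J_1(\theta^*)+16\mathcal E$. One step changes $J_1$ by at most $\eta G^2$. ∎

### 5.2 Steered Pareto Tracking

For $m\ge3$, tracks with a fixed sacrificed objective can miss part of the front (Remark 5.4). We keep the $m+1$ directions of MPFT and change how they are selected.

> **Algorithm 1: One steered update**
>
> **Input:** a policy $\theta$ and a target $y$.
>
> 1. Set $u_0=v$ and $\eta_0=1/(2L)$.
> 2. For $k\in[m]$, compute the slack $s_k=\psi_y(\theta)-(J_k(\theta)-y_k)$. Set $\eta_k=\min\{1/(2L),\,s_k/(2G\|u_k\|)\}$, or $\eta_k=0$ if $u_k=0$.
> 3. Choose $k\in\{0,\dots,m\}$ maximizing $\Gamma_k=\frac12\eta_k\|u_k\|^2$.
>
> **Output:** $\theta^+=\theta-\eta_ku_k$.

Ignoring objectives with slack is a classical idea in minimax descent (Demyanov and Malozemov, 1974). Here at most one objective may be ignored at a time, so we need a rank condition.

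**(A3)** At every Pareto-stationary point of $\Theta$, the $m$ gradients are affinely independent.

**Lemma 5.2.** *Under (A3), there is $\sigma\in(0,G]$ such that $\|u_k(\theta)\|\ge\sigma\alpha_k$ for all $k\in[m]$, all $\theta\in\Theta$, and all $\alpha\in\Delta_m$ with $v(\theta)=\nabla J_\alpha(\theta)$.*

*Proof.* Let $N(\theta)$ be the minimum of $\|\sum_jc_j\nabla J_j(\theta)\|$ subject to $\sum_jc_j=0$ and $\|c\|_\infty=1$. By (A3), the continuous function $\max\{\|v\|,N\}$ is positive on $\Theta$. It is therefore at least some $\sigma\in(0,G]$.

A weight defining $u_k$ differs from $\alpha$ by $\alpha_k$ in coordinate $k$. Hence (1) gives $\|u_k\|^2\ge\|v\|^2+N^2\alpha_k^2\ge\sigma^2\alpha_k^2$. ∎

### 5.3 Coverage Theorem

**Theorem 5.3.** *Assume (A0), (A2) and (A3). Put*
$$\rho=\frac{\sigma^2}{324\,m^2\kappa G^2},\qquad D=\max_j\big(\max_\Theta J_j-\min_\Theta J_j\big).$$

**(a)** *Algorithm 1 satisfies $E_y(\theta^+)\le(1-\rho)E_y(\theta)$ for all $y$ and all $\theta\in\Theta$. If $y$ lies on the Pareto front, repeated updates converge exponentially to a policy with objective vector $y$.*

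**(b)** *Let $0<\varepsilon\le D$. After $\lceil\rho^{-1}\log(2D/\varepsilon)\rceil$ initial updates from any $\theta_0\in\Theta$, a single track of at most*
$$\lceil1/\rho\rceil\,\lceil4D/\varepsilon\rceil^{m-1}$$
*updates forms an $\varepsilon$-cover. Every policy on this track has $\Phi\le\varepsilon$.*

**(c)** *Conversely, assume only (A0). If the contraction in (a) holds with some $\rho>0$, then (A2) holds with $h=L\rho/8$.*

*Proof.* We first show, using only (A0), that candidate $k$ decreases $\psi_y$ by at least $\Gamma_k$. By Lemma 4.1, every $J_j$ with $j\ne k$ decreases by at least $\Gamma_k$. If $k\ge1$, then $J_k$ increases by at most $G\eta_k\|u_k\|\le s_k/2$, while $\Gamma_k\le s_k/4$. This proves the claim.

(a) Let $E=E_y(\theta)>0$ and $\zeta=\sigma\sqrt{hE}/(9mG)$, so that $\zeta^2/(4L)=\rho E$. If $\|v\|\ge\zeta$, then $\Gamma_0\ge\rho E$.

Otherwise, write $v=\nabla J_\alpha$ and let $Z=\{k\in[m]:\|u_k\|<\zeta\}$. Obtain $\beta\in\Delta_m$ from $\alpha$ by moving all the mass on $Z$ to an index with zero slack. Lemma 5.2 gives $\alpha_k\le\zeta/\sigma$ on $Z$. Hence
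$$\|\nabla J_\beta(\theta)\|\le\zeta+\frac{2mG\zeta}{\sigma}\le\frac{\sqrt{hE}}3,\qquad \beta^\top s=\sum_{k\notin Z}\alpha_ks_k.$$

Put $q=E/(4\kappa)$. Lemma 4.3 with $\ell=E-q$ gives a displacement $p$ with $\psi_y(\theta+p)\le\psi_y(\theta)-q$ and $\|p\|\le q\sqrt{2/(hE)}$. By smoothness,
$$\psi_y(\theta)-q\ge J_\beta(\theta+p)-\beta^\top y\ge\psi_y(\theta)-\beta^\top s-\frac{\sqrt2}{3}q-\frac q4.$$
Thus $\beta^\top s\ge q/4$, and some $k\notin Z$ has $\alpha_ks_k\ge E/(16m\kappa)$. For this $k$, Lemma 5.2 gives
$$\Gamma_k=\min\Big\{\frac{\|u_k\|^2}{4L},\frac{s_k\|u_k\|}{4G}\Big\}\ge\min\Big\{\rho E,\frac{\sigma E}{64m\kappa G}\Big\}=\rho E.$$
This proves the contraction.

The chosen update satisfies $\|\theta^+-\theta\|^2=2\eta_k\Gamma_k\le E/L$. The iterates therefore converge exponentially to a minimizer $\theta_\infty$ of $\psi_y$. If $y$ is on the front, then $J(\theta_\infty)\le y$, and Pareto optimality forces equality.

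(b) From the definition of $E_y$,
$$|E_y-E_{y'}|\le\max_j(y_j-y'_j)-\min_j(y_j-y_j').\tag{4}$$
For $\theta\in\Theta$, the vectors $(J_j(\theta)-J_m(\theta))_{j<m}$ lie in a cube of side $2D$. Cover it by a grid of $\lceil4D/\varepsilon\rceil^{m-1}$ cubes of side $\varepsilon/2$. Use their centers as targets, with $y_m=0$. List them in snake order, so that consecutive targets differ by $\varepsilon/2$ in one coordinate.

By Lemma 4.3, $\inf_\Omega\psi_y$ is attained in $\Theta$, so $E_y\le D$ on $\Theta$. The initial updates thus give $E_y\le\varepsilon/2$ at the first target. By (4), moving to the next target raises $E_y$ to at most $\varepsilon$. Then $\lceil1/\rho\rceil$ updates restore $E_y\le\varepsilon/2$. Throughout the sweep, $\Phi\le E_y\le\varepsilon$.

Now fix $\theta^*\in\Omega$. A minimizer of $\psi_{J(\theta^*)}$ in $\Theta$ is at least as good as $\theta^*$ in every objective, so we may assume $\theta^*\in\Theta$. For $y'=J(\theta^*)$, some target $y$ makes the right side of (4) at most $\varepsilon/2$. The last iterate $\theta$ for that target satisfies $\psi_{y'}(\theta)\le E_{y'}(\theta)\le\varepsilon$, because $\inf\psi_{y'}\le0$.

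(c) Fix $A$ and $\theta$. Set $y_j=J_j(\theta)$ on $A$ and $y_j=J_j(\theta)+M$ elsewhere, where $M>0$. Let $Q=\psi_y(\theta)-\psi_y(\theta^+)$. Then $Q\ge\rho E_y(\theta)$ and $\|\theta^+-\theta\|^2=2\eta_k\Gamma_k\le Q/L$.

If $\alpha$ is a weight defining $g_A$, smoothness gives
$$Q\le J_\alpha(\theta)-J_\alpha(\theta^+)\le\|g_A\|\sqrt{Q/L}+Q/2.$$
Hence $\|g_A\|^2\ge LQ/4\ge L\rho E_y(\theta)/4$. As $M\to\infty$, $E_y(\theta)$ increases to $\Phi_A(\theta)$. ∎

**Remark 5.4 (Optimality).** Take $J_j=\frac12\|\theta-e_j\|^2$, where $e_j$ is the $j$-th basis vector, with $\Theta=\Delta_m$ and $\Omega=\mathbb R^m$. Assumptions (A0), (A2) and (A3) hold.

Suppose that $\theta$ covers, to accuracy $\varepsilon$, a point $w\in\Delta_m$ with all $w_j\ge1/(2m)$. The numbers $d_j=J_j(\theta)-J_j(w)$ satisfy $d_j\le\varepsilon$. They also satisfy $\sum_jw_jd_j\ge0$, because $w$ minimizes $J_w$. So $d_j\ge-2m\varepsilon$, and
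$$|(\theta_k-\theta_j)-(w_k-w_j)|=|d_j-d_k|\le(2m+1)\varepsilon.$$
One policy therefore covers a set of such $w$ of volume $O_m(\varepsilon^{m-1})$. Every $\varepsilon$-cover needs at least a constant multiple of $\varepsilon^{-(m-1)}$ policies, so the exponent in (b) is optimal for any algorithm.

In this example, the unmodified track from $e_i$ keeps its other coordinates equal, by symmetry. For $m\ge3$ and small $\varepsilon$, all $m$ such tracks miss a fixed $w$ with distinct coordinates, whatever the schedule.

Finally, (A3) cannot simply be omitted. If $J_1=J_2=\theta^2/2$ and $J_3=(\theta-1)^2/2$, then all four directions vanish at $\theta=0$.

## 6 Entropy-Regularized Multi-Objective RL

Consider a finite multi-objective Markov decision process with states $\mathcal S$, actions $\mathcal A$, rewards $R_j\in[0,1]$ and discount $\gamma<1$. Let every state have initial probability at least $p_{\min}>0$. For tabular softmax policies $\pi_\theta$ and temperature $\chi>0$, set
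$$J_j(\theta)=-\mathbb E\sum_{t\ge0}\gamma^t\big(R_j(s_t,a_t)-\chi\log\pi_\theta(a_t|s_t)\big).$$

We use three results of Mei et al. (2020, Lemmas 7, 10, 14 and 15). First, $J_j$ is $L$-smooth with $L=(8+\chi(4+8\log|\mathcal A|))/(1-\gamma)^3$. Second,
$$-\frac{\partial J_j}{\partial\theta_{sa}}=\frac{d_\theta(s)\,\pi_\theta(a|s)}{1-\gamma}\big(\tilde Q_j(s,a)-\chi\log\pi_\theta(a|s)-\tilde V_j(s)\big).\tag{5}$$
Here $d_\theta\ge(1-\gamma)p_{\min}$ is the discounted state distribution. The soft values satisfy $\tilde Q_j\ge0$ and $\tilde V_j\le M:=(1+\chi\log|\mathcal A|)/(1-\gamma)$. Third, their non-uniform Łojasiewicz inequality, applied to the reward $\sum_j\alpha_jR_j$, gives
$$\|\nabla J_\alpha\|^2\ge\frac{2\chi(1-\gamma)p_{\min}^2}{|\mathcal S|}\min_{s,a}\pi_\theta(a|s)^2\,\big(J_\alpha-\inf J_\alpha\big).\tag{6}$$
It remains to keep the action probabilities away from zero while the weights change.

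**Proposition 6.1.** *Let $K\ge M/\chi+M/((1-\gamma)L)$. Then (A0) and (A2) hold with $\Omega=\mathbb R^{\mathcal S\times\mathcal A}$ and*
$$\Theta=\Big\{\theta:\ \sum_a\theta_{sa}=0,\ \theta_{sa}\ge-K\ \text{ for all }s,a\Big\},\qquad h=\frac{\chi(1-\gamma)p_{\min}^2e^{-2|\mathcal A|K}}{|\mathcal S||\mathcal A|^2}.$$
*If the achievable unregularized return vectors do not lie in a hyperplane, then (A3) also holds.*

*Proof.* The set $\Theta$ is compact and convex, so the gradients are bounded on it. Adding a constant to the logits of a state does not change $J_j$, so gradient steps preserve $\sum_a\theta_{sa}$.

The largest logit at each state is nonnegative, so $\pi_\theta(a|s)\le e^{\theta_{sa}}$. If $\theta_{sa}\le-M/\chi$, then (5) is nonnegative and this logit does not decrease. Otherwise, a step of size $1/L$ decreases it by at most $M/((1-\gamma)L)$. In both cases it stays at least $-K$. This proves (A0).

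On $\Theta$ we have $\theta_{sa}\le(|\mathcal A|-1)K$, and hence $\pi_\theta(a|s)\ge e^{-|\mathcal A|K}/|\mathcal A|$. Thus (6) implies (2), which implies (A2).

Finally, suppose that $\sum_jc_j=0$ and $\sum_jc_j\nabla J_j(\theta)=0$. The entropy terms cancel, and (5) shows that all advantages of $\pi_\theta$ for the reward $\sum_jc_jR_j$ vanish. Its value function then solves the Bellman equation of every policy. All policies therefore have the same return for this reward, and the hypothesis forces $c=0$. ∎

Any initial logits lie in such a set $\Theta$ after centering, for $K$ large enough. The results under (A2) therefore apply from every initial softmax policy, with the gap measured against the global regularized Pareto front.

## 7 Conclusion

Under a PL condition, Pareto tracking converges globally and exactly. Its worst-case intermediate error is quadratic in $\delta$ up to $\delta=\kappa^{-2}$, then linear, and then saturates. Choosing the sacrificed objective greedily lets one policy sweep a possibly nonconvex front at the optimal rate in $\varepsilon$.

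# Appendixes

## A Proof of Theorem 4.6(v)

The case $\lambda=0$ is trivial. It suffices to treat $m=2$ and $i=1$, since further objectives can be copies of the second. Symbols introduced here are local to this appendix.

### A.1 Construction

For $0<\nu\le\nu_0:=10^{-3}$ and $\theta=(x,z)\in\Omega=\mathbb R^2$, define
$$q(z)=\tfrac\nu2z^2+(|z|-1)_+^2,\qquad W=\tfrac12x^2-xz+q(z),$$
$$F_1=W+2x,\qquad F_2=W-2x.$$
Let $\Theta$ be the disc of radius $9$ about the origin.

**Lemma A.1.** *This problem satisfies (A0) and (A2) with $(L,G,h)=(4,40,\nu)$. For $0\le\nu z\le x\le\nu$, its gap is $\Phi=(x-\nu z)^2/(2\nu)$.*

*Proof.* **Assumption (A0).** The gradients are continuous and piecewise affine, with Jacobians of norm at most $4$. They have the form
$$\nabla F_j(\theta)=H\theta+r_j(\theta),\qquad H=\begin{pmatrix}1&-1\\-1&2+\nu\end{pmatrix},\qquad\|r_j\|\le3.$$
The eigenvalues of $H$ lie in $[1/3,4]$, so each $F_j$ is coercive. On $\Theta$ we get $\|\nabla F_j\|\le39$ and $\|\theta-\nabla F_j/4\|\le\frac{11}{12}\cdot9+\frac34=9$.

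**Single objectives.** Put $p(z)=q'(z)-z$, $z^*=4/(1+\nu)$ and $x^*=z^*+2=q'(z^*)$. The function $p$ is odd. It equals $(\nu-1)z$ on $[0,1]$ and $(1+\nu)z-2$ on $[1,\infty)$. Checking the linear pieces gives
$$|p|\le2\text{ on }[-z^*,z^*],\qquad p>2\text{ on }(z^*,\infty),\qquad|p(z)-2|\ge|z-z^*|/5.$$

Write $\nabla F_2=(f,-e)$, where $f=x-z-2$ and $e=x-q'(z)$. Then $f-e=p(z)-2$ and $x-x^*=f+z-z^*$. Hence
$$\|\theta-(x^*,z^*)\|\le11\|\nabla F_2\|.$$
So $(x^*,z^*)$ is the minimizer of $F_2$, and smoothness gives
$$F_2-\min F_2\le250\|\nabla F_2\|^2.\tag{7}$$
The same holds for $F_1(\theta)=F_2(-\theta)$.

**Both objectives.** Here $\|v\|^2=(|x-z|-2)_+^2+e^2$. Let $w(x)=\min_zW(x,z)$. The minimum is attained at $z=(q')^{-1}(x)$, and $w'(x)=p((q')^{-1}(x))$. Thus $w$ is $2$-Lipschitz on $[-x^*,x^*]$ and increases with $|x|$ outside this interval. For $|x|\le x^*$, it follows that
$$\Phi=\sup_{x'}\big(W(x,z)-w(x')-2|x-x'|\big)=W(x,z)-w(x)\le\frac{e^2}{2\nu}.$$
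The last step uses $\nu$-strong convexity in $z$. It is an equality when $0\le\nu z\le x\le\nu$, since $z$ and the minimizer $x/\nu$ then lie in $[0,1]$.

Now let $x>x^*$. If $f\ge0$, then $v=\nabla F_2$. If $f<0$, then $z>z^*$, so $e<f<0$ and $\|v\|^2\ge e^2\ge\frac12\|\nabla F_2\|^2$. In both cases (7) gives $\Phi\le500\|v\|^2\le\|v\|^2/(2\nu)$. The case $x<-x^*$ is symmetric. ∎

The origin has zero gap. The only linear scalarization stationary there is $W$, for which it is a saddle point. The front is therefore nonconvex.

### A.2 Rescaling

Let $\kappa\ge\kappa_0:=6/\nu_0^2$ and $\bar\delta=\min\{\delta,1\}$. Choose
$$\nu=\min\Big\{\nu_0,\ \max\big\{4/\kappa,\sqrt{6\bar\delta}\big\}\Big\}.$$
Then
$$\nu\ge4/\kappa,\qquad\nu^2\ge6\min\{\bar\delta,1/\kappa\},\qquad\nu\ge\nu_0\sqrt{\bar\delta}.\tag{8}$$

Set $J_j(\theta)=c_1F_j(\theta/c_2)$ on the disc $c_2\Theta$, where $c_1=G^2\nu/(1600h)$ and $c_2=G\nu/(40h)$. This multiplies gradients by $G/40$ and curvatures by $h/\nu$. Since $4h/\nu\le L$, the rescaled problem satisfies (A0) and (A2) with the prescribed $L,G,h$. In the coordinates $(x,z)=\theta/c_2$, its track is the track of $F$ with all step sizes multiplied by $h/\nu$.

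### A.3 Growth of the Tracking Error

Start at the origin. While $0\le\nu z_t\le x_t\le\nu$, we have $e_t=x_t-\nu z_t$ and $v=(0,-e_t)$. Thus (3) becomes
$$x_{t+1}=x_t+\xi_t,\qquad z_{t+1}=z_t+\frac{\eta h}{\nu}e_t,\qquad x_{t+1}-\nu z_{t+1}=(1-\eta h)e_t+\xi_t,$$
where
$$\xi_t=\frac{hb_t}{\nu}(2-x_t+z_t)\in\Big[\frac{hb_t}\nu,\frac{3hb_t}\nu\Big].$$
The track therefore stays in this region as long as $x_t\le\nu$. Since $hb_t\le\min\{\bar\delta,1/\kappa\}$, (8) gives $\xi_t\le\nu/2$.

Let $n=\lfloor1/(\eta h)\rfloor$. Since $\eta h\le1/2$, we have $\eta hn\ge1/2$ and $(1-\eta h)^n\ge1/4$. In both systems, $B_n\ge\lambda\eta n$ and $B_n\ge\min\{\lambda\tau,\eta n\}$. Consequently,
$$\bar\delta\le2\lambda+\min\{h\lambda\tau,1\}\le6hB_n.$$

Let $T$ be the first time with $x_T\ge\nu/2$, or $T=n$ if this has not happened earlier. The track lies in the region up to time $T$. By (8) and the choice of $\nu$,
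$$x_T\ge\min\Big\{\frac\nu2,\frac{\bar\delta}{6\nu}\Big\}\ge\frac{\nu_0}2\min\big\{\kappa\bar\delta,\sqrt{\bar\delta}\big\}.$$
Moreover, $e_T=\sum_{t<T}(1-\eta h)^{T-1-t}\xi_t\ge x_T/4$. By Lemma A.1, the gap of the rescaled problem satisfies
$$\Phi(\theta_T)=\frac{c_1e_T^2}{2\nu}\ge\frac{G^2x_T^2}{51200\,h}\ge c_0\,\frac{G^2}{h}\min\{\kappa^2\delta^2,\delta,1\},$$
with $c_0=\nu_0^2/204800$. ∎

## B Comparison with the Original Radius

Zhao et al. add $\frac\mu2\|\alpha\|^2$ to the minimum-norm problem. The resulting vector $v_\mu$ satisfies
$$\|v\|^2\le\|v_\mu\|^2\le\|v\|^2+\mu/2.$$
Suppose that the constants in their theorem stayed bounded as $\mu,\tau,\eta\to0$. From a stationary start, it would then give $\sup_t\|v_\mu(\theta_t)\|^2=O(\mu+\tau)$. This fails even for strongly convex quadratics.

On a large disc, take
$$J_{1,2}=\tfrac12\theta^\top H\theta\pm e_1^\top\theta,\qquad H=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
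Let $i=1$, $\theta_0=-H^{-1}e_1$, $h=1/2$ and $\lambda=1/4$. Their hypotheses hold.

If the bound were true, the ascent updates would vanish as $\mu,\tau,\eta\to0$. On bounded time intervals, the tracks would converge to the solution of $\dot\theta=-\lambda\nabla J_2(\theta)$, and this solution would remain Pareto-stationary. The stationary set lies on the line spanned by $H^{-1}e_1=(2,-1)^\top/3$. However, $\dot\theta(0)=2\lambda e_1$ is not parallel to this line, which is a contradiction.

The missing term arises in their use of Young's inequality. It produces a term of order $\lambda^2$ that carries no factor $\mu$. Theorem 4.6(ii) restores this dependence.

## C Discussion and Limitations

As in the original theorem, gradients are exact and the weights are recomputed at every step. We do not treat sampling noise or weights held fixed during an episode.

Assumptions (A1) and (A2) are separate hypotheses. Under (A1) alone, we prove exact convergence and a tracking bound, but no exponential rate to the exact stationary set. Coverage for $m\ge3$ uses the modified selection rule of Algorithm 1, and its optimality concerns only the dependence on $\varepsilon$.

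The absolute constants in Theorem 4.6(v) are not optimized. The constant $h$ in Proposition 6.1 is exponentially small in the inverse temperature, and that proposition does not cover neural policies.
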